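# High Dimensional Covariance Matrix Estimation from a Sparse Inverse without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a $p\times p$ Gaussian covariance matrix can be estimated when its inverse is sparse and nothing is assumed about its eigenvalues. Suppose that the unknown graph has degree at most $d$, where $3\le d\le p^{1-\gamma}$ for a fixed $\gamma>0$. We show that the minimax relative error from $n$ observations in the Schatten $q$ norm is of order $\min\{1,(N_q/n)^{1/2}\}$, where $N_q=(pd\log p)^{1/2}$ for $1\le q\le2$ and $N_q=p^{1-1/q}(d\log p)^{1/q}$ for $2\le q\le\infty$. For bounded degree, sparsity thus reduces the required sample size from $p$ to $(p\log p)^{1/2}$ under the trace and Frobenius norms, and does not reduce its order under the spectral norm. Two further results concern the trace norm. For $d$ in the same range and above a numerical constant, we find the exact order of the risk under every bound $\kappa\ge2$ on the condition number. For known graphs, a sample size free of the dimension suffices if and only if the treewidth is bounded, and for planar graphs the required sample size is of the order of the treewidth. The estimate used for unknown graphs is not computationally efficient.

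**Keywords:** condition number, covariance selection, Gaussian graphical model, graph minor, minimax rate, oracle inequality, Schatten norm, treewidth

## 1. Introduction

Let $X^{(1)},\ldots,X^{(n)}$ be independent copies of a $p$-dimensional vector $X\sim\mathcal N(0,\Sigma_0)$. The sample covariance matrix

$$S=\frac1n\sum_{i=1}^nX^{(i)}X^{(i)\top}$$

needs a sample size of order $p$ to estimate $\Sigma_0$ with small relative error, even when $\Sigma_0=I$. A standard remedy is to assume that $\Omega_0=\Sigma_0^{-1}$ is sparse, so that $X$ follows a Gaussian graphical model (Lauritzen, 1996).

Yuan (2010) asked how far this assumption goes towards making the covariance matrix estimable. His answer was that the difficulty is set by the degree $d$ of the graph rather than by its number of edges. His linear programming method estimates both $\Omega_0$ and $\Sigma_0$ at the rate $d(n^{-1}\log p)^{1/2}$ in the spectral norm, provided that $\Omega_0$ has bounded matrix $\ell_1$ norm and eigenvalues bounded away from zero and infinity. The theory was refined by Cai, Liu and Luo (2011), Ren et al. (2015) and Cai, Liu and Zhou (2016), among others. The minimax results in this line of work keep the eigenvalue condition. That condition excludes many common models, such as lattice fields whose correlation length grows with the lattice (Rue and Held, 2005).

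Some tasks are known not to need it. Misra, Vuffray and Lokhov (2020) recover the graph from a number of observations logarithmic in $p$, whatever the condition number, if the nonzero partial correlations are not small. Kelner et al. (2020) give efficient algorithms for important subclasses. Much less is known about estimating $\Sigma_0$ itself. Learning the distribution in total variation takes a sample size of the order of the number of parameters (Devroye, Mehrabian and Reddad, 2020). Bounds for $S$ depend on an effective rank, which can be as large as $p$ (Koltchinskii and Lounici, 2017). We know of no earlier result that decides whether sparsity alone permits consistent estimation with $n=o(p)$.

In this paper, we settle the question for relative error in every Schatten norm, for Gaussian data and $3\le d\le p^{1-\gamma}$. Under the trace and Frobenius norms, the necessary and sufficient sample size is of order

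$$(pd\log p)^{1/2}.$$

Under the spectral norm it is of order $p$. The same rates hold if we only know that the graph has at most $pd/2$ edges. Once the eigenvalue condition is dropped, a bound on the degree is therefore worth no more than the bound on the number of edges that it implies.

For the trace norm, we also connect this regime with the well-conditioned one. If the condition number is at most $\kappa$, with $\kappa\ge2$, and $d$ also exceeds a numerical constant, the sample size is of order

$$\min\{\kappa d\log p,\ (pd\log p)^{1/2}\}.$$

Finally, we identify the known graphs on which the eigenvalue condition can be dropped without any dependence on $p$ in the trace norm. They are the graphs of bounded treewidth. A star needs a bounded number of observations, whereas the square lattice, of degree four, needs order $p^{1/2}$.

The upper bounds for unknown graphs rest on a maximal inequality for linear functions of $S$. Its leading term involves the fourth root of the entropy, in place of the usual square root. We combine it with the minimum distance principle of Yatracos (1985). A related quadratic saving was found by Amsel et al. (2025) for learning a structured matrix from adaptively chosen matrix-vector products. Here the data are passive observations.

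The lower bounds embed dense estimation problems in sparse, ill-conditioned models. Nearly identical variables also appear in the examples of Misra, Vuffray and Lokhov (2020). The closest precedent for our use of graph minors is Kelner et al. (2021), who show that treewidth governs the success of the preconditioned Lasso in sparse regression. Their lower bound concerns one family of algorithms, while ours apply to all estimates.

The estimates are described in Section 2 and the results are stated in Section 3. Section 4 discusses what remains open, and Section 5 contains the proofs.

## 2. Methodology

Write $\|A\|_q$ for the Schatten norm, the $\ell_q$ norm of the singular values of $A$. The values $q=1,2,\infty$ give the trace, Frobenius and spectral norms. Let $1/q+1/q^*=1$ and $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$, and let $|x|$ be the Euclidean norm of a vector. The letters $c,C$ denote positive numerical constants that may change from line to line, and $c_\gamma$ may depend on $\gamma$.

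The graph of $\Sigma\succ0$ joins $i\ne j$ when $(\Sigma^{-1})_{ij}\neq0$. We consider the following sets of $p\times p$ positive definite matrices:

- $\mathcal E(p,d)$: the graph has at most $pd/2$ edges;
- $\mathcal M(p,d)$: the graph has maximum degree at most $d$;
- $\mathcal M(p,d,\kappa)$: in addition, $\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)$;
- $\mathcal M(G)$: the graph is contained in a given graph $G$.

Clearly $\mathcal M(p,d,\kappa)\subset\mathcal M(p,d)\subset\mathcal E(p,d)$.

### 2.1 Minimum Distance Estimate

Let $p\ge2$ and $1\le d\le p$, and denote the closure of $\mathcal E(p,d)$ by $\bar{\mathcal E}$. Distances within $\bar{\mathcal E}$ can be read off from a limited number of linear functions.

**Lemma 1** *For each $q\in[1,\infty]$ there is a finite set $\mathcal A$ of symmetric matrices with $\|A\|_{q^*}\le1$ such that $\log(2|\mathcal A|)\le Cpd\log p$ and*

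$$\|\Sigma-\Sigma'\|_q\le2\max_{A\in\mathcal A}|\langle A,\Sigma-\Sigma'\rangle|\qquad\text{for all }\Sigma,\Sigma'\in\bar{\mathcal E}.$$

Write $|M|_{\mathcal A}=\max_{A\in\mathcal A}|\langle A,M\rangle|$. Our estimate $\hat\Sigma$ is a measurable solution of

$$\min_{\Sigma\in\bar{\mathcal E}}|\Sigma-S|_{\mathcal A}.\tag{1}$$

The minimum is attained, since $0\in\bar{\mathcal E}$ and hence $|\Sigma|_{\mathcal A}\ge\|\Sigma\|_q/2$ on $\bar{\mathcal E}$. The estimate uses $d$ and $q$, but no information about the scale or the eigenvalues of $\Sigma_0$.

### 2.2 Regression Estimate for a Known Graph

If $G$ has treewidth $w$, it is contained in a chordal graph whose cliques have at most $w+1$ vertices. Number the vertices so that the earlier neighbors $\mathrm{pa}(i)$ of each vertex $i$ in this chordal graph form a clique. For $n>w$, regress $X_i$ on $X_{\mathrm{pa}(i)}$ to obtain

$$\hat\beta_i=S_{\mathrm{pa}(i),\mathrm{pa}(i)}^{-1}S_{\mathrm{pa}(i),i},\qquad\hat\sigma_i^2=S_{ii}-S_{i,\mathrm{pa}(i)}\hat\beta_i.$$

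Let $\tilde\Sigma$ be the covariance matrix, given the data, of the vector defined recursively by

$$\hat Y_i=\hat\beta_i^\top\hat Y_{\mathrm{pa}(i)}+\hat\sigma_i\zeta_i,\tag{2}$$

where $\zeta\sim\mathcal N(0,I)$ is independent of the data. This is the classical maximum likelihood estimate for the chordal model (Lauritzen, 1996).

## 3. Theory

The minimax relative risk over a class $\mathcal M$ is

$$\mathcal R_q(\mathcal M)=\inf_{\bar\Sigma}\sup_{\Sigma_0\in\mathcal M}\frac{\mathbb E\|\bar\Sigma-\Sigma_0\|_q}{\|\Sigma_0\|_q},$$

where $\bar\Sigma$ ranges over all estimates based on $n$ observations. The zero estimate gives $\mathcal R_q\le1$. The case $q=1$ has a direct meaning for principal component analysis. It bounds, simultaneously for all subspaces, the error in the variance that a subspace carries, as a fraction of the total variance.

### 3.1 Oracle Inequality

For $H\ge1$, define

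$$N_q(H)=\begin{cases}H^{1/2},&1\le q\le2,\\ p^{1-2/q}H^{1/q},&2\le q\le\infty,\end{cases}$$

and abbreviate $N_q=N_q(pd\log p)$. The main analytic tool is the following inequality, which involves no sparsity.

**Theorem 2** *Let $q\in[1,\infty]$ and $H\ge1$. Let $\mathcal A$ be any finite set of symmetric matrices with $\|A\|_{q^*}\le1$ and $\log(2|\mathcal A|)\le H$. For every $\Sigma_0\succ0$ and $n\ge1$,*

$$\mathbb E|S-\Sigma_0|_{\mathcal A}\le C\left(\sqrt{\frac{N_q(H)}n}+\frac{N_q(H)}n\right)\|\Sigma_0\|_q.$$

For any $\Sigma\in\mathcal E(p,d)$, Lemma 1 and (1) give $\|\hat\Sigma-\Sigma\|_q\le2|\hat\Sigma-\Sigma|_{\mathcal A}\le4|\Sigma-S|_{\mathcal A}$. Therefore

$$\|\hat\Sigma-\Sigma_0\|_q\le5\|\Sigma-\Sigma_0\|_q+4|S-\Sigma_0|_{\mathcal A},\tag{3}$$

and we obtain an oracle inequality.

**Corollary 3** *For every $\Sigma_0\succ0$, $q\in[1,\infty]$ and $n\ge N_q$,*

$$\mathbb E\|\hat\Sigma-\Sigma_0\|_q\le5\inf_{\Sigma\in\mathcal E(p,d)}\|\Sigma-\Sigma_0\|_q+C\sqrt{\frac{N_q}n}\,\|\Sigma_0\|_q.$$

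### 3.2 Sparse Models

Our main result is that this rate cannot be improved, not even by a power of $\log p$, on graphs of degree at most $d$.

**Theorem 4** *Let $0<\gamma<1$ and $3\le d\le p^{1-\gamma}$. For all $n\ge1$ and $q\in[1,\infty]$,*

$$c_\gamma\min\left\{1,\sqrt{\frac{N_q}n}\right\}\le\mathcal R_q(\mathcal M(p,d))\le\mathcal R_q(\mathcal E(p,d))\le C\min\left\{1,\sqrt{\frac{N_q}n}\right\}.$$

Since $N_\infty=p$, the spectral norm risk for degree three has the same order as the risk over all covariance matrices. For every fixed $q<\infty$, on the other hand, $N_q$ is polynomially smaller than $p$.

### 3.3 Sparse Models with a Bounded Condition Number

The next theorem shows where the degree stops governing the difficulty and the number of edges takes over.

**Theorem 5** *There is a numerical constant $d_0$ with the following property. Let $0<\gamma<1$, $d_0\le d\le p^{1-\gamma}$, $\kappa\ge2$ and $n\ge1$, and put*

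$$\psi=\min\left\{1,\ \sqrt{\frac{\kappa d\log p}n},\ \frac{(pd\log p)^{1/4}}{\sqrt n}\right\}.$$

*Then*

$$c_\gamma\psi\le\mathcal R_1(\mathcal M(p,d,\kappa))\le C\psi.$$

*When $\psi<1$, the upper bound is attained by $\hat\Sigma$, which does not use $\kappa$. The lower bound also holds for $\mathcal R_q$ with any $q\in[1,\infty]$.*

The required sample size grows linearly in $\kappa$ until $\kappa$ reaches $\{p/(d\log p)\}^{1/2}$, and then it stops growing. In the matrices used for the lower bound, all marginal variances are within a constant factor of each other. The effect is therefore not caused by the scaling of the variables.

### 3.4 Models on a Known Graph

A minor of $G$ is a graph obtained by deleting vertices and edges and contracting edges. Let $g(G)$ be the largest $g$ such that the $g\times g$ grid is a minor of $G$.

**Theorem 6** *For every graph $G$ of treewidth $w$ and every $n\ge1$,*

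$$c\min\left\{1,\sqrt{\frac{g(G)}n}\right\}\le\mathcal R_1(\mathcal M(G))\le\min\left\{1,\sqrt{\frac{8(w+1)}n}\right\}.$$

*For $n>w$, the relative risk of $\tilde\Sigma$ is at most $\{8(w+1)/n\}^{1/2}$.*

Every graph satisfies $g(G)\ge c(w+1)^{1/10}$ (Chuzhoy and Tan, 2021). Planar graphs satisfy $g(G)\ge c(w+1)$ (Robertson, Seymour and Thomas, 1994). So do graphs that exclude a fixed minor, with $c$ depending on that minor (Demaine and Hajiaghayi, 2008). These facts give the following consequence.

**Corollary 7** *(a) For a family $\mathcal G$ of graphs, $\sup_{G\in\mathcal G}\mathcal R_1(\mathcal M(G))\to0$ as $n\to\infty$ if and only if $\mathcal G$ has bounded treewidth.*

*(b) For planar $G$, $\mathcal R_1(\mathcal M(G))$ is within numerical constant factors of $\min\{1,((w+1)/n)^{1/2}\}$. The same holds for graphs that exclude a fixed minor, with constants depending on that minor.*

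## 4. Discussions

These results are consistent with those of Yuan (2010), whose constants depend on the eigenvalue bounds. They show that those bounds are responsible for a substantial part of the conclusion. Without them, a connected group of strongly coupled variables can act as a single variable of high degree.

Several questions remain open. We have no polynomial time algorithm that attains the rate of Theorem 4 for general $q$, although $\tilde\Sigma$ is explicit once a chordal supergraph is given. The dependence on $\kappa$ has been determined only for the trace norm and $d\ge d_0$. For general known graphs, Theorem 6 determines the sample size only up to a power of the treewidth. Linear dependence cannot hold for all graphs: cubic expanders have treewidth of order $p$, while order $(p\log p)^{1/2}$ observations suffice by Corollary 3.

## 5. Proofs

We first prove Lemma 1 and Theorem 2. We then develop three tools for lower bounds and prove Theorems 5, 4 and 6, in that order.

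### 5.1 Proof of Lemma 1

We use the following bound (Warren, 1968; Pollack and Roy, 1993). If $m\ge s$, then $m$ real polynomials of degree at most $k$ in $s$ variables realize at most $(Ckm/s)^s$ sign patterns in $\{-,0,+\}^m$.

There are at most $p^{2pd}$ pairs of graphs with at most $pd/2$ edges each. Fix one pair. Inverse covariance matrices $\Omega,\Omega'$ supported on these graphs have $s\le3pd$ free entries in total. The matrix

$$D=\det(\Omega')\operatorname{adj}(\Omega)-\det(\Omega)\operatorname{adj}(\Omega')$$

is a positive multiple of $\Sigma-\Sigma'$, and its entries are polynomials of degree at most $2p$. Consider the polynomials

$$D_{ij}-\frac l{4p^2}D_{uv},\qquad1\le i,j,u,v\le p,\quad l\in\mathbb Z,\quad|l|\le4p^2.$$

They realize at most $\exp(Cpd\log p)$ sign patterns. When $D\ne0$, the pattern determines a position $(u,v)$ of an entry of largest modulus and the sign of that entry. It also confines each ratio $D_{ij}/|D_{uv}|$ to an interval of length $1/(4p^2)$.

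Rescale each nonzero $D$ so that its largest entry has modulus one. Then $\|D\|_q\ge1$. Two rescaled matrices with the same pattern are within $1/4$ of each other in $\|\cdot\|_q$, because this norm is at most the sum of the moduli of the entries.

For each pattern that occurs, choose a representative $\tilde D$ and a symmetric $A$ with $\|A\|_{q^*}\le1$ and $\langle A,\tilde D\rangle=\|\tilde D\|_q$. Every $D$ with that pattern satisfies

$$\langle A,D\rangle\ge\|\tilde D\|_q-\tfrac14\ge\|D\|_q-\tfrac12\ge\tfrac12\|D\|_q.$$

Let $\mathcal A$ collect these matrices over all pairs of graphs. The inequality extends to $\bar{\mathcal E}$ by continuity. ∎

### 5.2 Proof of Theorem 2

We use two standard Gaussian facts. First, if $|\mathcal A|$ centered normal variables have variances at most $\sigma^2$, their expected maximum modulus is at most $\sigma\sqrt{2H}$. Second, let $Y$ be a standard Gaussian matrix with $n$ rows and let $D\succeq0$ be diagonal. The Chevet–Gordon and Poincaré inequalities give

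$$\mathbb E\|YD^{1/2}\|_\infty\le\sqrt{n\|D\|_\infty}+\sqrt{\operatorname{tr}D},\qquad\operatorname{Var}\|YD^{1/2}\|_\infty\le\|D\|_\infty.\tag{4}$$

After rotating and rescaling, we may assume that $\Sigma_0=\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$, with $\lambda_1\ge\cdots\ge\lambda_p>0$ and $\|\Lambda\|_q=1$.

Let $\tilde S$ be an independent copy of $S$. By Jensen's inequality, $\mathbb E|S-\Sigma_0|_{\mathcal A}\le\mathbb E|S-\tilde S|_{\mathcal A}$. If $\tilde X$ is an independent copy of $X$, then $U=(X+\tilde X)/\sqrt2$ and $V=(X-\tilde X)/\sqrt2$ are independent copies of $X$, and $XX^\top-\tilde X\tilde X^\top=UV^\top+VU^\top$. Hence

$$\mathbb E|S-\Sigma_0|_{\mathcal A}\le2\,\mathbb E|\Lambda^{1/2}W\Lambda^{1/2}|_{\mathcal A},\qquad W_{ij}=y_i^\top z_j/n,$$

where all the $y_i$ and $z_j$ are independent $\mathcal N(0,I_n)$ vectors.

Write $W=W_1+W_2$, where $W_1$ keeps the entries with $\min(i,j)\le n$. It suffices to show that

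$$\mathbb E|\Lambda^{1/2}W_1\Lambda^{1/2}|_{\mathcal A}\le C\sqrt{\frac{N_q(H)}n},\qquad\mathbb E|\Lambda^{1/2}W_2\Lambda^{1/2}|_{\mathcal A}\le C\frac{N_q(H)}n.\tag{5}$$

We prove (5) without assuming that the members of $\mathcal A$ are symmetric. Let $Y$ be the matrix with columns $y_i$, $i\le\min(n,p)$, so that $\mathbb E\|Y\|_\infty\le2\sqrt n$.

**The case $1\le q\le2$.** The diagonal of $MM^\top$ is majorized by its eigenvalues. Therefore $\|M\|_q^q\le\sum_i|M_{i\cdot}|^q$ for any $M$, and the row lengths of $A\in\mathcal A$ have $\ell_{q^*}$ norm at most one. The same holds for columns. Since $(2-q)/q+2/q^*=1$, Hölder's inequality yields

$$\sum_i\lambda_i^{2-q}|A_{i\cdot}|^2\le1,\qquad\sum_j\lambda_j^{2-q}|A_{\cdot j}|^2\le1.\tag{6}$$

We treat the entries with $i\le j$. Those with $i>j$ are handled in the same way, with the roles of $y$ and $z$ exchanged.

Consider $W_1$, so that $i\le n$. Put $t=H^{-1/2}$, and call $(i,j)$ *heavy* if $\lambda_i^{q-1}\lambda_j\ge t$. A heavy pair has $\lambda_i\lambda_j^{q-1}\ge\lambda_i^{q-1}\lambda_j\ge t$, and therefore $\lambda_i\lambda_j\le\lambda_i^2\lambda_j^q/t$. Let $M$ be the heavy part of $\Lambda^{1/2}W_1\Lambda^{1/2}$. Since $\mathbb EW_{ij}^2=1/n$, we have $\mathbb E|M_{i\cdot}|^2\le\lambda_i^2/(tn)$. It follows that

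$$\mathbb E|M|_{\mathcal A}\le\mathbb E\|M\|_q\le\Big\{\sum_i(\mathbb E|M_{i\cdot}|^2)^{q/2}\Big\}^{1/q}\le(tn)^{-1/2}=H^{1/4}n^{-1/2}.$$

The remaining pairs satisfy $\lambda_i\lambda_j\le t\lambda_i^{2-q}$. Given the $y_i$, their contribution to the inner product with $A$ is centered normal. By (6), its variance is at most

$$n^{-2}\|Y\|_\infty^2\sum_{i,j}t\lambda_i^{2-q}A_{ij}^2\le tn^{-2}\|Y\|_\infty^2.$$

The expected maximum over $\mathcal A$ is thus at most $C(tH/n)^{1/2}=CH^{1/4}n^{-1/2}$. This proves the first bound in (5).

Now consider $W_2$, which vanishes unless $p>n$. For $j>n$, let $Y_j$ have columns $\lambda_i^{1/2}y_i$, $n<i\le j$. Put

$$T_j=\lambda_1+\cdots+\lambda_j,\qquad\xi=\max_{j>n}\|Y_j\|_\infty/\sqrt{T_j}.$$

We claim that $\mathbb E\xi\le7$. Group the indices $j$ according to $2^lT_n\le T_j<2^{l+1}T_n$, $l\ge0$. Within a group, $\|Y_j\|_\infty$ is largest at the last index. Since $n\lambda_n\le T_n$, (4) shows that at this index $\|Y_j\|_\infty/(2^lT_n)^{1/2}$ has mean at most 3 and variance at most $2^{-l}$. Hence $\mathbb E\xi\le3+\sum_{l\ge0}2^{-l/2}\le7$.

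Observe that $T_j\le\lambda_j^{1-q}\sum_{i\le j}\lambda_i^q\le\lambda_j^{1-q}$. Given the $y_i$, the contribution of the pairs $n<i\le j$ is centered normal, with variance at most

$$n^{-2}\sum_{j>n}\lambda_j\|Y_j\|_\infty^2|A_{\cdot j}|^2\le n^{-2}\xi^2\sum_j\lambda_j^{2-q}|A_{\cdot j}|^2\le n^{-2}\xi^2.$$

The expected maximum is at most $C\sqrt H/n$, which is the second bound in (5).

**The case $q=\infty$.** Let $Z$ have columns $z_1,\ldots,z_p$. The first $\min(n,p)$ rows of $W$ form $Y^\top Z/n$. Conditioning on $Y$ and projecting $Z$ on its column space gives $\mathbb E\|Y^\top Z\|_\infty\le2\sqrt n\cdot2\sqrt p$. The rest of $W_1$ is a submatrix of the first $\min(n,p)$ columns of $W$, and is bounded in the same way. For $W_2$ we have $p>n$, and we bound its two Gaussian factors separately. Thus

$$\mathbb E\|W_1\|_\infty\le8\sqrt{p/n},\qquad\mathbb E\|W_2\|_\infty\le4p/n,\tag{7}$$

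which implies (5).

**The case $2<q<\infty$.** We use complex interpolation with $\vartheta=1-2/q$. Let $A=U\operatorname{diag}(a)V^\top$ be a singular value decomposition with all $a_l>0$. For $k\in\{1,2\}$, define

$$f_A(z)=\Big\langle U\operatorname{diag}\big(a^{q^*(1+z)/2}\big)V^\top,\ \Lambda^{q(1-z)/4}W_k\Lambda^{q(1-z)/4}\Big\rangle.$$

This function is entire and is bounded on the strip $0\le\operatorname{Re}z\le1$. Moreover $f_A(\vartheta)=\langle A,\Lambda^{1/2}W_k\Lambda^{1/2}\rangle$.

On the line $\operatorname{Re}z=1$, the first matrix has trace norm at most one and the powers of $\Lambda$ are unitary. Hence $|f_A(z)|\le\|W_k\|_\infty$ there. The integral form of the three lines theorem (Bergh and Löfström, 1976, Lemma 4.3.2) provides a probability measure $\mu$, depending only on $\vartheta$, such that

$$\max_A|f_A(\vartheta)|\le\Big(\int\max_A|f_A(\mathrm is)|\,\mu(ds)\Big)^{2/q}\|W_k\|_\infty^{1-2/q}.$$

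For fixed real $s$, we can write $f_A(\mathrm is)=\langle A_s,\Lambda^{q/4}W_k\Lambda^{q/4}\rangle$, where $A_s$ is a nonrandom complex matrix with $\|A_s\|_2\le1$. Since $\|\Lambda^{q/2}\|_2=1$, the case $q=2$ applies to the real and imaginary parts of the $A_s$. By Hölder's inequality, Fubini's theorem and (7), $\mathbb E\max_A|f_A(\vartheta)|$ is at most

$$C\Big(\frac{H^{1/4}}{\sqrt n}\Big)^{2/q}\Big(\sqrt{\frac pn}\Big)^{1-2/q}\quad\text{for }k=1,\qquad C\Big(\frac{\sqrt H}n\Big)^{2/q}\Big(\frac pn\Big)^{1-2/q}\quad\text{for }k=2.$$

These are the bounds in (5). ∎

### 5.3 Tools for the Lower Bounds

For covariance matrices $\Sigma,\Sigma'$ with inverses $\Omega,\Omega'$, let

$$J(\Sigma,\Sigma')=\operatorname{tr}\{\Sigma(\Omega'-\Omega)\Sigma'(\Omega'-\Omega)\}.$$

This is twice the sum of the two Kullback–Leibler divergences between the corresponding normal laws. It is invariant under invertible linear changes of variables.

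Fix $n$ and $q$. Call a finite family $\{\Sigma_\theta:\theta\in\Theta\}$ *$\varepsilon$-hard* if $|\Theta|\ge4$ and, for all $\theta\ne\theta'$,

$$nJ(\Sigma_\theta,\Sigma_{\theta'})<\tfrac14\log|\Theta|,\qquad\|\Sigma_\theta-\Sigma_{\theta'}\|_q>\varepsilon\max_{\theta''}\|\Sigma_{\theta''}\|_q.$$

By Fano's inequality, any guess of a uniformly distributed $\theta$ is then wrong with probability at least $1/4$. A class containing an $\varepsilon$-hard family therefore has $\mathcal R_q\ge\varepsilon/8$.

We shall also use the following consequence of $\|B\|_2^2\le\|B\|_q\|B\|_{q^*}$. If $B\neq0$ has rank at most $k$, then

$$\|B\|_q\ge\frac{\|B\|_2^2}{k^{1/q^*}\|B\|_\infty}.\tag{8}$$

The first tool produces hard families by perturbation.

**Lemma 8** *Let $M\ge1$ and $0\prec R\preceq I$, with $\operatorname{tr}R^2\le Mk$. Let $P$ be an orthogonal projection of rank at most $2k$ with $RP=P$. Suppose that $|\Theta|\ge4$ and that the symmetric matrices $\Delta_\theta$ satisfy*

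$$\|\Delta_\theta\|_\infty\le M,\qquad\|\Delta_\theta\|_2^2\le Mk,\qquad\|P(\Delta_\theta-\Delta_{\theta'})P\|_2^2\ge k/M\quad(\theta\ne\theta').$$

*Put $\delta=(12M^2)^{-1}\min\{1,(\log|\Theta|/(nk))^{1/2}\}$. Then the family $\Sigma_\theta=R(I+\delta\Delta_\theta)^{-1}R$ is $\delta/(50M^3)$-hard for every $q$.*

**Proof** Let $\Gamma_\theta=(I+\delta\Delta_\theta)^{-1}$, so that $\|\Gamma_\theta\|_\infty\le5/4$ and $\|\Gamma_\theta-I\|_\infty\le5\delta M/4$. Put $D=\Delta_{\theta'}-\Delta_\theta$ and $Z=\Gamma_\theta-\Gamma_{\theta'}=\delta\Gamma_\theta D\Gamma_{\theta'}$. Then $\|Z\|_\infty\le4\delta M$, and

$$\|Z-\delta D\|_2\le6\delta^2M^{3/2}\sqrt k\le\tfrac12\delta\sqrt{k/M}.$$

Hence $\|PZP\|_2\ge\frac12\delta\sqrt{k/M}$. Since $P(\Sigma_\theta-\Sigma_{\theta'})P=PZP$, (8) gives

$$\|\Sigma_\theta-\Sigma_{\theta'}\|_q\ge\delta k^{1/q}/(32M^2).$$

On the other hand, $\|\Sigma_\theta\|_q\le\frac54\|R^2\|_q\le\frac54Mk^{1/q}$. Finally,

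$$nJ(\Sigma_\theta,\Sigma_{\theta'})=n\delta^2\operatorname{tr}(\Gamma_\theta D\Gamma_{\theta'}D)\le7n\delta^2Mk<\tfrac14\log|\Theta|.\qquad∎$$

Taking $R=P=I$, $k=p$ and $\Delta_\theta=\theta I$ for $\theta=0,1,2,3$ gives a $c(np)^{-1/2}$-hard family of multiples of the identity. This proves the lower bounds of Theorems 4 and 5 for bounded $p$. In proving those bounds, we may thus assume that $p$ exceeds a constant depending on $\gamma$.

The second tool imposes linear constraints on the variables. The constraints must not depend on $\theta$, since otherwise they would reveal it.

**Lemma 9** *Let $\{K_\theta^{-1}\}$ be an $\varepsilon$-hard family of $r\times r$ matrices. Let $F$ be a $p\times r$ matrix whose rows include a positive multiple of each coordinate vector. Suppose that $L\succeq0$ has kernel equal to the range of $F$, and that symmetric matrices $E_\theta$ satisfy $F^\top E_\theta F=K_\theta$. Then for some $t>0$ and some positive diagonal matrix $D$, the matrices $D(tL+E_\theta)^{-1}D$ are positive definite and form an $\varepsilon$-hard family.*

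**Proof** Decompose $\mathbb R^p$ into $\ker L$ and its orthogonal complement. Block inversion shows that $tL+E_\theta\succ0$ for large $t$, and that $(tL+E_\theta)^{-1}\to FK_\theta^{-1}F^\top$ as $t\to\infty$. The difference $E_{\theta'}-E_\theta$ of the inverse covariance matrices does not depend on $t$. Hence $J$ converges to $J(K_\theta^{-1},K_{\theta'}^{-1})$, and it does not depend on $D$.

Choose $D$ to cancel the positive multiples in $r$ distinguished rows, and let its other entries tend to zero. Then $DFK_\theta^{-1}F^\top D$ tends to $K_\theta^{-1}$ padded with zeros. Hardness consists of finitely many strict inequalities, so it holds for suitable $D$ and $t$. ∎

We record two consequences.

**(A)** *If $G'$ is a minor of $G$ and $\mathcal M(G')$ contains an $\varepsilon$-hard family, then so does $\mathcal M(G)$.* The vertices of $G'$ correspond to disjoint connected sets in $G$. Let the columns of $F$ be their indicators. Let $L$ be the sum of the Laplacians of these sets, plus the identity on the unused vertices. To form $E_\theta$, place $(K_\theta)_{ii}$ on one vertex of the $i$th set, and place $(K_\theta)_{ij}$ on one edge between the $i$th and $j$th sets.

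**(B)** *If $\mathcal M(p',d')$ contains an $\varepsilon$-hard family and $p\ge p'd'$, then so does $\mathcal M(p,3)$.* Use the same construction, with each vertex replaced by a path of $d'$ vertices. Attach the edges of a vertex to distinct vertices of its path. Only $E_\theta$ depends on these attachments.

The third tool is a sparse matrix with a spectral gap whose kernel lists all signed sums of $b$ free variables. A single edge can then encode order $b$ bits, which is needed to obtain the sharp logarithmic factors. Tabulating all sums over short blocks is an idea of Lupanov (1956). Four-point identities like the one below are familiar from linearity and direct sum testing (Blum, Luby and Rubinfeld, 1993; Dinur and Golubev, 2019).

**Lemma 10** *There are numerical constants $d_1\in\mathbb N$ and $c_1>0$ with the following property. For all integers $b,h\ge1$, there are a set of $8^bh$ vertices, with labels $x(v)\in\{\pm1\}^b$ each used $4^bh$ times, and a matrix $L\succeq0$ indexed by these vertices, such that:*

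*(i) each row of $L$ has at most $d_1$ nonzero off-diagonal entries;*

*(ii) $\ker L=\{v\mapsto u^\top x(v):u\in\mathbb R^b\}$;*

*(iii) the nonzero eigenvalues of $L$ lie in $[c_1,1]$.*

We call this structure a *$(b,h)$-block*.

**Proof** Take as vertices the tuples $(x,y,z,l)\in\{\pm1\}^b\times\{\pm1\}^b\times\{0,1\}^b\times\{1,\ldots,h\}$, with label $x$. Define three involutions, viewed as permutation matrices. The map $\pi_0$ replaces $x$ by $-x$. The map $\pi_1$ exchanges $x$ and $y$. The map $\pi_2$ exchanges $x_j$ and $y_j$ for those $j$ with $z_j=1$. Since $\pi_1$ and $\pi_2$ commute,

$$L_1=(I+\pi_0)+(I-\pi_2)(I+\pi_1)$$

satisfies $0\preceq L_1\preceq6I$. It has at most four nonzero off-diagonal entries per row. It annihilates linear functions of $x$, because these are odd and $\pi_2$ preserves $x+y$.

Compress $L_1$ to the functions of $x$ alone, and use the basis $\chi_T(x)=\prod_{j\in T}x_j$. The compressions of $\pi_0$, $\pi_1$, $\pi_2$ and $\pi_2\pi_1$ are diagonal in this basis. Their entries are $(-1)^{|T|}$, $\mathbf 1(T=\emptyset)$, $2^{-|T|}$ and $2^{-|T|}$, respectively. The compression of $L_1$ thus has eigenvalues

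$$2+(-1)^{|T|}+\mathbf 1(T=\emptyset)-2^{1-|T|},$$

and these are at least $1/2$ whenever $|T|\ne1$.

On each label class, place a connected graph of bounded degree whose nonzero Laplacian eigenvalues are at least a numerical constant $c$. Such expanders exist in every size (see, e.g., Hoory, Linial and Wigderson, 2006). Let $L_2$ be the sum of their Laplacians.

Let $f$ be orthogonal to the linear functions of $x$. Write $f=f_0+f_1$, where $f_0$ is the average of $f$ within each label class. Then

$$c|f_1|^2\le f^\top L_2f,\qquad\tfrac12|f_0|^2\le f_0^\top L_1f_0\le2f^\top L_1f+12|f_1|^2.$$

Hence $|f|^2\le Cf^\top(L_1+L_2)f$. A numerical multiple of $L_1+L_2$ has all the required properties. ∎

From now on, $d_0=2d_1+6$ and $\bar d=\lfloor d/2\rfloor$. For $d\ge d_0$, we have $\bar d+d_1+3\le d$.

### 5.4 Proof of Theorem 5

**Upper bound.** Let $q=1$ and $H=Cpd\log p$. For $A\in\mathcal A$, the matrix $B=\Sigma_0^{1/2}A\Sigma_0^{1/2}$ satisfies $\|B\|_\infty\le\|\Sigma_0\|_\infty$ and $\|B\|_2^2\le\|\Sigma_0\|_\infty\|\Sigma_0\|_1$. Also $\|\Sigma_0\|_\infty\le\kappa\|\Sigma_0\|_1/p$. Bernstein's inequality for Gaussian quadratic forms and a union bound give

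$$\mathbb E|S-\Sigma_0|_{\mathcal A}\le C\left(\sqrt{\frac{\kappa H}{pn}}+\frac{\kappa H}{pn}\right)\|\Sigma_0\|_1.$$

Together with Theorem 2 and (3), this proves the upper bound when $\psi<1$. When $\psi=1$, use the zero estimate.

**Lower bound.** The classes increase with $\kappa$, and $\psi$ changes by at most a constant factor once $\kappa$ exceeds $\frac16\{p/(d\log p)\}^{1/2}$. Since $p$ is large, we may assume that $\kappa$ is an integer with

$$2\le\kappa\le\tfrac16\{p/(d\log p)\}^{1/2}.$$

*Step 1: the base model.* Let $b=\max\{1,\lfloor\log_8\kappa\rfloor\}$. A *left block* is a $(1,\lceil\kappa/8\rceil)$-block, and a *right block* is a $(b,\lceil b\kappa/8^b\rceil)$-block. Their sizes $\nu_0$ and $\nu_1$ satisfy

$$\kappa\le\nu_0\le5\kappa,\qquad b\kappa\le\nu_1\le5b\kappa.$$

Put

$$r=\kappa\bar d,\qquad a=\left\lfloor\frac p{30b\kappa^2\bar d}\right\rfloor,\qquad k=a\bar d\nu_1.$$

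Here $a\ge1$, because $b\le\log p$. Take $k$ left blocks, and $r$ groups of $a$ right blocks each. These use at most $6\kappa k\le p$ vertices. We also have $p\le60\kappa k$.

Let $L$ be the direct sum of the matrices of Lemma 10 over all blocks and of the identity on the unused vertices. Let $P$ be the projection on $\ker L$. It has rank $k+abr\le2k$, and its diagonal entries are at most $1/\kappa$. Define

$$R=(I+\kappa L/6)^{-1/2}.$$

Then $R$ is block diagonal, $RP=P$, and $R^2\preceq P+6(c_1\kappa)^{-1}I$. For a numerical constant $C_1$, it follows that

$$(R^2)_{vv}\le C_1/\kappa\quad\text{for all }v,\qquad\operatorname{tr}R^2\le60C_1k.\tag{9}$$

*Step 2: the graphs.* A *target* in a group is a pair consisting of one of its right blocks and a label. Each group has $Q=a2^b$ targets. Since $b\kappa^2\le2^{18b}$, we have $p/d\le30a2^{18b}\le Q^{24}$. Therefore $Q\ge p^{\gamma/24}$.

An *assignment* $\theta$ selects one target for each of the $kr$ pairs of a left block and a group. We require every target to be selected exactly $k/Q=\bar d\nu_1/2^b$ times. The number of assignments is

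$$\left[\frac{k!}{\{(k/Q)!\}^Q}\right]^r\ge(Q/e)^{kr}.$$

Call two targets *close* if they lie in the same block and their labels satisfy $|x^\top x'|>b/2$. By Hoeffding's inequality, the fraction of the targets in a group that are close to a given one is at most $2e^{-b/8}/a\le\rho:=2Q^{-1/8}$. At most $(2Q\sqrt\rho)^{kr}$ assignments are therefore close to a given assignment in half or more of the positions. Greedy selection produces a set $\Theta$ in which any two members fail to be close in at least $kr/2$ positions, and

$$\log|\Theta|\ge kr\log\frac1{2e\sqrt\rho}\ge c_\gamma kr\log p.\tag{10}$$

For each selection made by $\theta$, draw an edge from a vertex of the left block to a vertex of the selected right block that has the selected label. A left block receives $r\le\bar d\nu_0$ edges. A label class has $\nu_1/2^b$ vertices and receives $\bar d\nu_1/2^b$ edges. We can thus give every vertex at most $\bar d$ new edges. Any two blocks are joined by at most one edge.

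*Step 3: the signs.* We use Theorem 1.4 of Marcus, Spielman and Srivastava (2015). It states that if $w_e$ are finitely many independent, finitely supported random vectors with $\sum_e\mathbb Ew_ew_e^\top=I$ and $\mathbb E|w_e|^2\le\alpha$, then $\|\sum_ew_ew_e^\top\|_\infty\le(1+\sqrt\alpha)^2$ with positive probability.

Fix $\theta$. For each new edge $e=\{u,v\}$, let

$$w_e=\bar d^{-1/2}R(\mathbf e_u+s_e\mathbf e_v),$$

where the $\mathbf e_u$ are coordinate vectors and the $s_e$ are independent uniform signs. Then $\sum_e\mathbb Ew_ew_e^\top\preceq I$, and $|w_e|^2\le\alpha:=2C_1/r$ by (9). Add nonrandom vectors of squared length at most $\alpha$ to make the expected sum equal to $I$.

The theorem yields signs for which the signed adjacency matrix $A_\theta$ satisfies $\lambda_{\max}(RA_\theta R)\le\bar d(2\sqrt\alpha+\alpha)$. The spectrum of $RA_\theta R$ is symmetric, because its nonzero entries only join left blocks to right blocks. Consequently

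$$\Delta_\theta=\frac\kappa{\sqrt r}RA_\theta R\qquad\text{satisfies}\qquad\|\Delta_\theta\|_\infty\le C.$$

Different edges contribute to different pairs of blocks. Hence (9) also gives

$$\|\Delta_\theta\|_2^2=\frac{2\kappa^2}r\sum_{\{u,v\}}(R^2)_{uu}(R^2)_{vv}\le2C_1^2k.$$

*Step 4: separation.* On a block of size $\nu$, the functions $x_j(v)/\sqrt\nu$ form an orthonormal basis of the kernel. In these bases, an edge with label $x$ contributes the row vector $\pm\kappa x^\top/\sqrt{r\nu_0\nu_1}$ to the corresponding block of $P\Delta_\theta P$. Targets that are not close either lie in different blocks or satisfy $|x\pm x'|^2\ge b$. Whatever the signs, for distinct $\theta,\theta'\in\Theta$,

$$\|P(\Delta_\theta-\Delta_{\theta'})P\|_2^2\ge\frac{kr}2\cdot\frac{\kappa^2b}{r\nu_0\nu_1}\ge\frac k{50}.$$

Lemma 8 now applies with a numerical $M$. By (10), the resulting family is $\varepsilon$-hard for every $q$, with

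$$\varepsilon=c_\gamma\min\{1,(\kappa d\log p/n)^{1/2}\}.$$

It remains to check that the family lies in $\mathcal M(p,d,\kappa)$. We have

$$\Sigma_\theta^{-1}=I+\kappa L/6+\delta\kappa r^{-1/2}A_\theta,$$

which has degree at most $d_1+\bar d\le d$. Since $\|\delta\Delta_\theta\|_\infty\le1/5$, its condition number is at most $\frac32(1+\kappa/6)\le\kappa$. By (9) and $R^2\succeq(1+\kappa/6)^{-1}I$, all marginal variances lie between $c/\kappa$ and $C/\kappa$. ∎

### 5.5 Proof of Theorem 4

The upper bound follows from Corollary 3 when $n\ge N_q$, and from the zero estimate otherwise.

For the lower bound, it is enough to construct hard families when $d\ge d_0$. The case $3\le d<d_0$ then follows from (B), with $p'=\lfloor p/d_0\rfloor$ and $d'=d_0$. For $q\le2$, the family of Section 5.4 with the largest admissible $\kappa$ gives the result. We therefore assume that $q>2$.

*Step 1: a dense family.* Put

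$$m=\lfloor p/5\rfloor,\qquad b=\lfloor\log_8(p/(5d))\rfloor\ge c_\gamma\log p,\qquad k=b\bar d\le m.$$

Divide the columns of a matrix $B\in\{\pm1\}^{m\times k}$ into $\bar d$ groups of size $b$. Call $B$ *regular* if $\|B\|_\infty\le C\sqrt m$ and, within each group, every pattern in $\{\pm1\}^b$ occurs in at most $2m/2^b$ rows.

A uniformly random $B$ satisfies the norm bound with probability at least $3/4$, for a suitable $C$ (Vershynin, 2018, Theorem 4.4.5). By Chernoff's inequality, the second requirement fails with probability at most $\bar d2^b\exp\{-m/(3\cdot2^b)\}$. This is below $1/4$ for large $p$, since $2^b\le p^{1/3}$. Thus at least half of all sign matrices are regular.

A Hamming ball of radius $mk/4$ has probability at most $e^{-mk/8}$. Greedy selection therefore gives a set $\mathcal B$ of regular matrices with

$$\log|\mathcal B|\ge mk/16,\qquad\|B-B'\|_2^2\ge mk\quad(B\ne B').\tag{11}$$

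By (8), $\|B-B'\|_q\ge c\sqrt m\,k^{1/q}$.

Define

$$N=m^{1-1/q}k^{1/q}\ge c_\gamma N_q,\qquad\eta^2=\frac1{600\max(n,N)},\qquad\sigma^2=(m/k)^{1/q}.$$

Let $U\sim\mathcal N(0,I_k)$ and $V\mid U\sim\mathcal N(\eta BU,I_m)$. The covariance matrix of $(\sigma U,V)$ is

$$\Sigma_B=\begin{pmatrix}\sigma^2I&\sigma\eta B^\top\\ \sigma\eta B&I+\eta^2BB^\top\end{pmatrix}.$$

This matrix is dominated by twice its block diagonal part, so

$$\|\Sigma_B\|_q\le C(\sigma^2k^{1/q}+m^{1/q}+\eta^2mk^{1/q})\le Cm^{1/q}.$$

The off-diagonal block gives

$$\|\Sigma_B-\Sigma_{B'}\|_q\ge c\sigma\eta\sqrt m\,k^{1/q}=c\eta\sqrt N\,m^{1/q}.$$

Finally, $nJ(\Sigma_B,\Sigma_{B'})=2n\eta^2\|B-B'\|_2^2\le mk/75<\frac14\log|\mathcal B|$. The family is therefore $c\min\{1,(N/n)^{1/2}\}$-hard.

*Step 2: a sparse realization.* We apply Lemma 9, writing $f(v)$ for the value of a vector $f$ at a vertex $v$. There are three kinds of vertices.

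- Each coordinate $V_i$ has one vertex, on which $L$ vanishes.
- Each of the $\bar d$ groups of coordinates of $U$ has a $(b,h)$-block, with $h=\lceil2m/(8^b\bar d)\rceil$. Its matrix from Lemma 10 is added to $L$.
- Each coordinate of $U$ has a path of $b$ vertices. Its Laplacian is added to $L$.

We tie the paths to the blocks as follows. For the $j$th coordinate of a group, let $u_j$ be the first vertex of its path. In the block of that group, choose a vertex $v_j$ with label $(1,\ldots,1)$, and a vertex $v_j'$ whose label has $-1$ in position $j$ only. These vertices can be chosen distinct for different $j$. Add the quadratic form

$$\{2f(u_j)-f(v_j)+f(v_j')\}^2$$

to $L$. The construction uses at most $m+(2m+8^b\bar d)+b^2\bar d\le p$ vertices. On the remaining vertices, let $L$ be the identity.

The matrix $L$ does not depend on $B$, and its kernel is parametrized by $(\sigma U,V)$. Each path carries one coordinate of $U$. A vertex with label $x$ in the $s$th block carries $x^\top U_{(s)}$, where $U_{(s)}$ is the $s$th group of coordinates. This defines a matrix $F$ as required in Lemma 9.

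We need $E_B$ to agree on this kernel with the quadratic form of $\Sigma_B^{-1}$, which is

$$|U|^2+\eta^2|BU|^2+|V|^2-2\eta\sum_{i=1}^m\sum_{s=1}^{\bar d}V_i\,B_{i,(s)}U_{(s)}.$$

The square terms need no edges. Represent each cross term of $|BU|^2$ by an edge between two paths. Since $k=b\bar d$, this can be done with at most $\bar d$ edges per path vertex.

Represent the term $(i,s)$ by one edge from $V_i$ to a vertex of the $s$th block with label $B_{i,(s)}$. By regularity, each label class receives at most $2m/2^b\le\bar d4^bh$ edges. These can be spread with at most $\bar d$ edges per vertex. Each $V_i$ has $\bar d$ edges.

Thus $tL+E_B$ has degree at most $\bar d+d_1+3\le d$. Lemma 9 yields the required hard family in $\mathcal M(p,d)$. ∎

### 5.6 Proof of Theorem 6

**Upper bound.** We may assume that $n>w$. Since $X$ is Markov with respect to the chordal graph of Section 2.2, we can write $X_i=\beta_i^\top X_{\mathrm{pa}(i)}+\sigma_i\epsilon_i$, where $\epsilon_i$ is standard normal and independent of $X_1,\ldots,X_{i-1}$. Collect the coefficients in a strictly lower triangular matrix $B$, and put $T=(I-B)^{-1}$. Then $\Sigma_0=T\operatorname{diag}(\sigma_i^2)T^\top$.

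With the same $\zeta$ as in (2), define $Y=T\operatorname{diag}(\sigma_i)\zeta$, which has law $\mathcal N(0,\Sigma_0)$. We have

$$\hat Y-Y=T\xi,\qquad\xi_i=(\hat\beta_i-\beta_i)^\top\hat Y_{\mathrm{pa}(i)}+(\hat\sigma_i-\sigma_i)\zeta_i.$$

Each $\mathrm{pa}(i)$ is a clique. Induction on $i$ in (2) therefore shows that $\tilde\Sigma$ agrees with $S$ on the diagonal and on every edge of the chordal graph. Let $w_i=|\mathrm{pa}(i)|$. Normal linear regression theory and the inequality $|\sqrt x-1|\le|x-1|$ give

$$\begin{aligned}\mathbb E\xi_i^2&=\mathbb E(\hat\beta_i-\beta_i)^\top S_{\mathrm{pa}(i),\mathrm{pa}(i)}(\hat\beta_i-\beta_i)+\mathbb E(\hat\sigma_i-\sigma_i)^2\\&\le\sigma_i^2\left\{\frac{w_i}n+\mathbb E\Big(\frac{\chi^2_{n-w_i}}n-1\Big)^2\right\}\le\frac{2(w+1)}n\sigma_i^2.\end{aligned}$$

Let $\mathcal F_i$ be generated by the observations of $X_1,\ldots,X_i$ and by $\zeta_1,\ldots,\zeta_i$. Then $\xi_i$ is $\mathcal F_i$-measurable and $\hat Y_{\mathrm{pa}(i)}$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, both $\hat\beta_i-\beta_i$ and $(\hat\sigma_i-\sigma_i)\zeta_i$ have mean zero. The $\xi_i$ are thus martingale differences, and in particular uncorrelated. Hence

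$$\mathbb E|\hat Y-Y|^2\le\frac{2(w+1)}n\operatorname{tr}\Sigma_0.$$

Now $\tilde\Sigma-\Sigma_0$ is the conditional expectation of $(\hat Y-Y)\hat Y^\top+Y(\hat Y-Y)^\top$ given the data. Also $\mathbb E|\hat Y|^2=\mathbb E\operatorname{tr}S=\operatorname{tr}\Sigma_0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\tilde\Sigma-\Sigma_0\|_1\le\mathbb E\{|\hat Y-Y|(|\hat Y|+|Y|)\}\le\sqrt{\frac{8(w+1)}n}\operatorname{tr}\Sigma_0.$$

**Lower bound.** Let $k=\lfloor(g(G)-2)/4\rfloor$. If $k<5$, the claim follows by applying (A) to a single vertex, with the family given after Lemma 8.

Suppose that $k\ge5$. The argument for (11), with $m=k$ and without the requirement on patterns, gives a set $\mathcal B\subset\{\pm1\}^{k\times k}$ that satisfies (11) and $\|B\|_\infty\le C\sqrt k$. Apply Lemma 8 with $R=P=I_{2k}$ and

$$\Delta_B=\frac1{\sqrt k}\begin{pmatrix}0&B^\top\\B&0\end{pmatrix}.$$

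The inverses of the matrices $K_B=I+\delta\Delta_B$ form a $c\min\{1,(k/n)^{1/2}\}$-hard family. Denote the two halves of the variables by $U$ and $V$.

We realize this family in the plane by the classical device of crossing two wires through their sum (McColl, 1981). For $1\le i,j\le k$, the cell $(i,j)$ has a center at $(2i,2j)$ and terminals at $(2i\pm1,2j)$ and $(2i,2j\pm1)$. Adjacent cells share a terminal. Write $f_O$ for the value at the center of a cell, and $f_W,f_N,f_E,f_S$ for the values at its terminals. Let $L$ be the matrix of the quadratic form

$$\sum_{\text{cells}}\big\{(f_O-f_W-f_N)^2+(f_O-f_N-f_E)^2+(f_O-f_E-f_S)^2\big\}.$$

The form vanishes exactly when $f_W=f_E$, $f_N=f_S$ and $f_O=f_W+f_N$ in every cell. Its kernel is therefore parametrized by $(U,V)$, with $f_W=U_j$ and $f_N=V_i$ in cell $(i,j)$.

To form $E_B$, represent the term $V_iU_j$ of $K_B$ on the edge $WN$ of cell $(i,j)$, and represent each square term on a single terminal. Lemma 9 gives a family of the same hardness on the graph $G'$ that joins each center to its terminals and contains the edges $WN$, $NE$ and $ES$ of each cell.

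Finally, $G'$ is a minor of the $(4k+2)\times(4k+2)$ grid. To see this, replace each point of $\{1,\ldots,2k+1\}^2$ by a $2\times2$ set of grid vertices. This realizes all the horizontal and vertical edges of $G'$. Each diagonal edge lies in its own unit square, and that square has an unused corner whose two coordinates are odd. One grid vertex in the set of this corner is adjacent to the sets of both endpoints of the diagonal. Assign it to either set. Different diagonals use different grid vertices, so all of them are realized.

Hence $G'$ is a minor of $G$, and (A) completes the proof. ∎
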